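\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\size}{\mathrm{size}}

\begin{document}

\title{Learning Unambiguous Semilinear Sets with Queries in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Unambiguous Semilinear Sets with Queries}
\institute{}
\maketitle

\begin{abstract}
We study exact learning of semilinear sets, the subsets of $\Z^d$ definable in
integer linear arithmetic, when numbers are written in binary. Every such set
has an \emph{unambiguous} representation, as a disjoint union of linear sets
with independent periods. For each fixed $d$, we give a deterministic algorithm
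that learns any semilinear set from membership and equivalence queries, in time
polynomial in the size of its smallest unambiguous representation and in the
length of the counterexamples. Earlier polynomial-time results either wrote
numbers in unary or treated subclasses such as unions of hypercubes and single
lattices. Our result is new even for disjoint unions of arithmetic progressions
in $\Z$. The algorithm needs no factoring oracle and does not search for the
periods. It predicts whether a point is in the target from the densities of the
target on the lines joining that point to earlier counterexamples. As an
application, disjoint unions of hypercubes with modulo constraints can be learned
in time that is also polynomial in the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a set of integer vectors, say the reachable states of a counter
program, is known to be definable in integer linear arithmetic, and that we want
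to compute a description of it. In Angluin's model of \emph{exact learning}
\cite{Ang87,Ang88}, we may ask a \emph{minimally adequate teacher} whether a
point is in the set and whether a proposed description is correct. A wrong
description is answered by a counterexample. The definable sets are the
\emph{semilinear sets} \cite{GS66}, so the basic question is whether semilinear
sets can be learned in polynomial time.

When numbers are written in unary, much is known. Takada \cite{Tak92} studied
exact learning. Abe \cite{Abe95} proved polynomial PAC-learnability in dimensions
one and two, and Kopczy\'nski and To \cite{KT10} proved it in every fixed
dimension. For numbers in binary, the known polynomial-time results concern
subclasses of two kinds. The first kind has inequalities but no periodicity. It
includes unions of hypercubes \cite{BGGM98,MSL21} and boolean combinations of
halfspaces \cite{BBK97} in fixed dimension. The second kind has periodicity but no
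inequalities. It includes integer lattices \cite{HSW92} and, by recent work of
Gonz\'alez, Hermo and Lin \cite{GHL26}, unions of residue classes of $\Z$ that
share a point. Markgraf, Stan and Lin \cite{MSL21} applied their learner for
hypercubes to monadic decomposition, and proposed its extension to modulo
constraints as a direction for future work.

There is a known obstacle to such an extension. Abe \cite{Abe95} showed that, in
binary, unions of residue classes of $\Z$ are as hard to learn as DNF formulas.
His reduction uses classes that overlap heavily. Overlaps, however, add no
expressive power. Eilenberg and Sch\"utzenberger \cite{ES69} and Ito \cite{Ito69}
proved that every semilinear set is a \emph{disjoint} union of linear sets with
linearly independent periods. We show that the obstacle disappears when size is
measured by these unambiguous representations.

Disjointness alone does not make the problem routine, even for finite arithmetic
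progressions in $\Z$. One would like to treat the residues modulo different primes
as independent coordinates, and to learn a multiplicity automaton over them
\cite{BBBKV00}. This requires factoring. More seriously, it requires queries that
combine some residues of one point with the remaining residues of another. The
common period of $n$ progressions can be far longer than the interval that they
occupy, and then these query points do not exist. One might instead grow a
progression greedily and test by sampling that it stays inside the target. But
$n$ disjoint residue classes can cover all but a fraction $2^{-n}$ of the
integers, and sampling does not detect the gap.

\paragraph*{Contributions.}
For every fixed $d$, we give a deterministic algorithm that learns a semilinear
set $X\subseteq\Z^d$ on all points of $\ell$ bits, from membership and equivalence
queries, in time polynomial in $\ell$ and in the binary size of the smallest
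unambiguous representation of $X$ (Theorem~\ref{thm:main}). It follows that $X$
is PAC-learnable with membership queries. It also follows that $X$ can be learned
exactly on all of $\Z^d$, with $\ell$ replaced by the length of the longest
counterexample (Theorem~\ref{thm:infinite}). To our knowledge, this is the first
polynomial-time learning result for a representation with binary periods that can
express all semilinear sets.

The result holds more generally for signed sums of conjunctions of linear
inequalities and congruences. If every constraint mentions only one variable,
the running time is polynomial in $d$ as well (Theorem~\ref{thm:monadic}). For
disjoint unions, this gives the extension proposed in \cite{MSL21}. Dropping
unambiguity, the membership queries or the bound on the dimension from
Theorem~\ref{thm:main} would give polynomial-time learners for DNF formulas, or
for decision trees without membership queries (Proposition~\ref{prop:limits}).

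The learner is improper: its hypotheses are boolean circuits over inequalities
and congruences. Also, an unambiguous representation can be exponentially larger
than an ambiguous one, so our result does not subsume \cite{KT10} or
\cite{GHL26}.

The main idea is as follows. For two nearby points $x,y$, let $K(x,y)$ be the
density of the target on the line $x+\Z(y-x)$. Membership queries estimate this
number, and $K(x,x)$ is the label of $x$. A character sum shows that $K$ is the
sum of a matrix of low rank and a matrix of small trace norm
(Lemma~\ref{lem:lowrank}). We show that the diagonal of such a matrix can be
predicted from the other entries with few mistakes. It then remains to learn the
functions $x\mapsto K(x,y)$ for polynomially many $y$. The same argument reduces
these to densities on planes, and so on. After at most $d+1$ steps we reach
functions on finite quotients of $\Z^d$, where every combination of residues
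\emph{can} be queried.

Several tools come from earlier work. Schapire and Sellie \cite{SS96} used the
exact rank of a matrix of pairwise meets to learn sparse polynomials on
semilattices, and $K$ is an approximate relative of their matrix. Determinants are
a standard potential in online learning \cite{CCG05}. We credit the other tools
where we use them.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:mat} presents the
algorithm for bounded domains. Section~\ref{sec:ext} treats the infinite domain
and the limits of further extensions. Section~\ref{sec:monadic} gives the
application to monadic decomposition, and Section~\ref{sec:concl} lists open
problems.

\section{Preliminaries}\label{sec:prelim}

We write $\|x\|$ for the maximum norm, $|x|$ for the Euclidean norm, $\log$ for
the binary logarithm, and $\Omega_\ell=\{x\in\Z^d:\|x\|\le 2^\ell\}$. The trace
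norm $\|K\|_*$ of a matrix is the sum of its singular values. It is at most the
sum of the absolute values of the entries. The \emph{hull} $\hull{O}$ of a
nonempty subset $O$ of an abelian group is the smallest coset containing $O$. It
consists of the integer combinations of $O$ whose coefficients sum to $1$. The
real affine span of $O\subseteq\Z^d$ is $\aff(O)$. Both are empty if $O$ is.
Unless stated otherwise, $d$ is fixed, and all polynomials and implied constants
may depend on $d$.

\paragraph*{Semilinear sets.}
An \emph{atom} is a constraint $c\cdot x\le c_0$ or $c\cdot x\equiv c_0\pmod m$
with integer coefficients. A \emph{term} is the set of integer solutions of a
conjunction of atoms. A nonempty term has the form $P\cap A$, where $P$ is a
polyhedron and $A=a+\Lambda$ is a coset of a subgroup $\Lambda\le\Z^d$ of finite
index.

\begin{definition}
A \emph{signed representation} of $X\subseteq\Z^d$ is a list of terms
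$P_j\cap A_j$ and signs $\sigma_j=\pm1$ such that
\begin{equation}\label{eq:rep}
 \one_X=\sum_{j=1}^n\sigma_j\,\one_{P_j\cap A_j},\qquad A_j=a_j+\Lambda_j .
\end{equation}
We write $\size(X)$ for the least binary length of such a list.
\end{definition}

A linear set $b+\N p_1+\dots+\N p_k$ with independent periods is a term of
polynomial size. To see this, complete the $p_i$ to a basis of $\R^d$ by unit
vectors, let $\Lambda$ be the group that this basis generates, and intersect
$b+\Lambda$ with the cone $b+\sum_i\R_{\ge0}\,p_i$. So $\size(X)$ is polynomially
bounded in the size of any unambiguous representation of $X$, and we work with
$\size(X)$ from now on.

\begin{remark}
Products of terms are terms. Hence the size stays polynomial under boolean
combinations of a bounded number of sets. By inclusion--exclusion, it is also
polynomial for unions in which each point lies in a bounded number of terms.
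Finally, it is polynomial for arbitrary boolean combinations of inequalities,
such as unions of hypercubes, because a hyperplane arrangement in fixed dimension
has polynomially many faces.
\end{remark}

\paragraph*{Learning model.}
A \emph{hypothesis} is a list of atoms together with a boolean circuit that reads
their truth values. A \emph{membership query} at $x$ returns $\one_X(x)$. An
\emph{equivalence query over} $D\subseteq\Z^d$ takes a hypothesis $h$, and either
confirms that $h=\one_X$ on $D$ or returns an arbitrary point of $D$ where they
differ.

Our subroutines learn real-valued functions. Their hypotheses have the same form,
except that the circuit outputs a rational number. They receive a size parameter
$N$ and an accuracy $0<\varepsilon\le1$.

\begin{definition}[Predictor]
An \emph{$\varepsilon$-predictor} for a function $F$ is a deterministic algorithm
that maintains a hypothesis $h$. It is repeatedly handed a \emph{mistake}, that
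is, a point $x$ with $|h(x)-F(x)|>\varepsilon$, and then updates $h$. It may ask
for values of $F$ up to an additive \emph{tolerance} of its choice. It is
\emph{efficient} if the number of mistakes, the total running time and the inverses
of the tolerances are bounded by a polynomial in $N$ and $1/\varepsilon$.
\end{definition}

To \emph{check} a $\tau$-predictor at $x$ means to ask for $F(x)$ with tolerance
$\tau$ and compare the answer with $h(x)$. If they differ by more than $2\tau$, the
check \emph{fails}. Then $x$ is a mistake, and we hand it to the predictor.
Otherwise the check \emph{passes}, and $|h(x)-F(x)|\le3\tau$.

Twice we shall be able to list many candidate functions, of which a few unknown
ones combine to the target. The next lemma handles this situation. It uses
multiplicative weights \cite{Lit88,KW97}, restarted on a growing list as in
\cite{ANPS25}.

\begin{lemma}[Selection]\label{lem:select}
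Let $W,B\ge1$ be polynomial in $N$. Suppose that for every finite sequence $S$ of
points we have
\begin{itemize}
\item a list $\Phi(S)$ of $0/1$-valued hypotheses, computable in time polynomial
in $N+|S|$;
\item a linear combination $F_S$ of $\Phi(S)$ whose coefficients have absolute sum
at most $W$, and a number $\pi(S)\in[0,B]$. These two need not be known.
\end{itemize}
Suppose that $\pi(SS')\ge\pi(S)+1$ whenever the sequence $S'$ contains a point $x$
with $F_S(x)\ne F(x)$. Then $F$ has an efficient $\varepsilon$-predictor.
\end{lemma}

\begin{proof}
The predictor works in phases, and $S$ is the sequence of mistakes of the earlier
phases. Let $\Psi$ consist of the zero function and all $\pm W\phi$ with
$\phi\in\Phi(S)$, so that $F_S$ is a convex combination of $\Psi$. Each
$\psi\in\Psi$ starts the phase with weight $1$, and $h$ is the weighted average of
$\Psi$. Let $\gamma=\varepsilon/(2W)$. On a mistake $x$, a query with tolerance
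$\varepsilon/2$ gives the sign $s$ of $F(x)-h(x)$. We multiply the weight of each
$\psi$ by $1+\gamma s\psi(x)/W$.

The total weight is then multiplied by $1+\gamma s\,h(x)/W$. We have
$u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$. Comparing the weight of $\psi$ with the
total weight after $T$ mistakes therefore gives
\[
 \frac{\gamma}{W}\sum_{t=1}^T s_t\bigl(\psi(x_t)-h_t(x_t)\bigr)\le\ln|\Psi|+T\gamma^2 .
\]
By averaging, this also holds with $F_S$ in place of $\psi$. If $F_S=F$ at all
$T$ mistakes, the left side is at least $2T\gamma^2$, so
$T\le\gamma^{-2}\ln|\Psi|$. We end the phase as soon as $T$ exceeds
$\gamma^{-2}\lceil\log|\Psi|\rceil$. Each completed phase thus raises $\pi$ by at
least $1$, and there are at most $B$ of them. At all times
$|S|=O(B\gamma^{-2}\log(N+|S|+1))$, so $|S|$ stays polynomial.\qed
\end{proof}

\section{Minimally adequate teacher}\label{sec:mat}

In this section the domain is $\Omega_\ell$. We fix a smallest representation
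\eqref{eq:rep} of the target and write $f=\one_X$. Until the proof of
Theorem~\ref{thm:main}, we assume that a bound $N\ge\max(\size(X),\ell)$ is known.

\subsection{Density oracle}\label{ssec:density}

We first work in a region that lies well inside a face of the arrangement formed
by the inequalities. Section~\ref{ssec:safe} shows how to find such regions.

\begin{definition}[Safe set]
Let $H\ge1$ be an integer. A set $J\subseteq\Omega_\ell$ is \emph{$H$-safe} if each
$P_j$ contains either all or none of the points
\begin{equation}\label{eq:window}
 x_0+\sum_{i=1}^{d+1}t_i(x_i-x_0),\qquad x_0,\dots,x_{d+1}\in J,\quad
 t_i\in\R,\ 0\le t_i\le H .
\end{equation}
\end{definition}

Fix such a set $J$. In Sections~\ref{ssec:density} and~\ref{ssec:diagonal}, the
index $j$ ranges over the polyhedra that contain $J$. On the integer points
\eqref{eq:window}, $f$ agrees with the periodic function
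$g=\sum_j\sigma_j\one_{A_j}$.

Let $C$ be a coset of any subgroup of $\Z^d$. Let $\delta_j(C)$ be the probability
that a uniformly random element of the image of $C$ in the finite group
$\Z^d/\Lambda_j$ equals $a_j$. The \emph{density} of $g$ on $C$ is
$\delta(C)=\sum_j\sigma_j\delta_j(C)$. Note that $\delta(\{x\})=f(x)$ for $x\in J$.

\begin{definition}[Density oracle]
A \emph{density oracle} for $J$ takes points $x_0,\dots,x_k\in J$ with $k\le d+1$,
and an integer point $x$ in their affine span. It returns $\delta(x+L)$ up to a
given tolerance, where $L$ is generated by the vectors $x_i-x_0$.
\end{definition}

\begin{lemma}\label{lem:oracle}
If $J$ is $H$-safe, a density query with tolerance $(d+1)N/H$ can be answered by at
most $H^{d+1}$ membership queries.
\end{lemma}

\begin{proof}
Let $v_i=x_i-x_0$. After subtracting an element of $L$, we may assume that
$x=x_0+\sum_is_iv_i$ with $0\le s_i<1$. We return the average of
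$f(x+\sum_it_iv_i)$ over $t\in\{0,\dots,H-1\}^k$. These points have the form
\eqref{eq:window}, so $f=g$ on them.

Fix $j$. The set of $t\in\Z^k$ with $x+\sum_it_iv_i\in A_j$ is empty if
$\delta_j(x+L)=0$. Otherwise it is a coset of a subgroup of index
$1/\delta_j(x+L)$. Take a triangular basis of this subgroup, with diagonal entries
$n_1,\dots,n_k\ge1$. For each admissible choice of $t_1,\dots,t_{i-1}$, the
admissible values of $t_i$ form one residue class modulo $n_i$. So the coset
occupies a fraction of $\{0,\dots,H-1\}^k$ between
$\prod_i\lfloor H/n_i\rfloor/H$ and $\prod_i\lceil H/n_i\rceil/H$. All these
factors lie in $[0,1]$ and are within $1/H$ of $1/n_i$. Hence the fraction is within
$k/H$ of $\prod_i1/n_i=\delta_j(x+L)$. Summing over $j$ gives the claim.\qed
\end{proof}

The next lemma is the structural fact behind the algorithm. Its bounds do not
depend on the indices of the groups $\Lambda_j$.

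\begin{lemma}[Almost low rank]\label{lem:lowrank}
Let $O\subseteq\Z^d$ be finite, possibly empty, and let $y_1,\dots,y_m\in\Z^d$.
Let $K$ be the matrix with entries $K_{ab}=\delta(\hull{O\cup\{y_a,y_b\}})$. For
every integer $\Delta\ge1$ we can write $K=K_0+K_1$ with
\[
 \mathrm{rank}\,K_0\le2N\Delta^{d+1}\qquad\text{and}\qquad
 \|K_1\|_*\le 2Nm/\sqrt\Delta .
\]
\end{lemma}

\begin{proof}
It suffices to prove the bounds without the factor $N$ for the matrix $K'$ defined
by a single $\delta_j$. Let $G=\Z^d/\Lambda_j$. We translate all points by $-a_j$
and regard them as elements of $G$. Call an index $a$ \emph{near} if $y_a$ has
order at most $\Delta$ in $G$, and \emph{far} otherwise.

The group $G$ is a product of at most $d$ cyclic groups. So it has at most
$\sum_{D\le\Delta}D^d\le\Delta^{d+1}$ elements of order at most $\Delta$. Indices
with the same element of $G$ have equal rows and equal columns in $K'$. Let $K_1'$
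be $K'$ with all near rows and near columns set to zero. Then $K'-K'_1$ has rank at
most $2\Delta^{d+1}$.

We bound $\|K_1'\|_*$ using a uniformly random character $\chi$ of $G$. The
indicator of $0\in G$ is $\E_\chi\,\chi$. Let $Z\subseteq G$ and $z\in Z$. The mean
of $\chi$ over $\hull{Z}$ is $\chi(z)$ if $\chi$ is constant on $Z$, and $0$
otherwise. Therefore
\[
 \delta_j(\hull Z)=\E_\chi\bigl[\one(\chi\text{ is constant on }Z)\cdot\chi(z)\bigr].
\]
For $t$ coprime to $|G|$, the map $\chi\mapsto\chi^t$ permutes the characters and
preserves being constant on $Z$. Averaging over $t$, we may replace $\chi(z)$ by
$w(\chi(z))$, where $w(\zeta)$ is the mean of the roots of unity that have the same
order as $\zeta$. If this order is $e$, then $w(\zeta)=\mu(e)/\varphi(e)$, where
$\mu$ and $\varphi$ are the M\"obius and Euler functions.

Let $u_{\chi,\zeta}\in\{0,1\}^m$ be the indicator vector of the far indices $a$
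with $\chi(y_a)=\zeta$. Then
\[
 K_1'=\E_\chi\sum_\zeta w(\zeta)\cdot\one(\chi=\zeta\text{ on }O)\cdot
      u_{\chi,\zeta}u_{\chi,\zeta}^{\top}.
\]
Since $\|uu^\top\|_*=|u|^2$, we get
$\|K_1'\|_*\le\sum_{a\text{ far}}\E_\chi|w(\chi(y_a))|$. If $y_a$ has order $D$,
then $\chi(y_a)$ is uniform among the $D$-th roots of unity, and $\varphi(e)$ of
these have order $e$ for each $e\mid D$. Thus
\[
 \E_\chi|w(\chi(y_a))|=\frac1D\sum_{e\mid D}|\mu(e)|\le\frac{2}{\sqrt D},
\]
because $D$ has at most $2\sqrt D$ divisors. For far indices we have
$D>\Delta$.\qed
\end{proof}

\subsection{Finite quotients}\label{ssec:quotient}

The base case of the algorithm concerns a finite group on which all values can be
queried, though only approximately. Let $0\le k\le d$, $1\le q\le2^{O(N)}$ and
$G=(\Z/q\Z)^k$. A \emph{coset sum} on $G$ is a function
\[
 F=\sum_{j=1}^Nc_j\one_{B_j},\qquad c_j\in[-1,1],\quad B_j\text{ a coset in }G .
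\]
The predictors below receive $q$ and $k$, but not the factors of $q$. A
\emph{split} of $q$ is a factorization into two coprime integers greater than $1$.

\begin{lemma}\label{lem:local}
Coset sums have an efficient $\varepsilon$-predictor, if the predictor is allowed
to stop at any time by returning a split of $q$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:select}. Let $\Phi(S)$ consist of the indicators of the
hulls of at most $k+1$ points of $S$. By the Smith normal form, each is a
conjunction of congruences.

When computing $\Phi(S)$, we also examine every $k+2$ points $y_i$ of $S$. We lift
them to $\Z^k$ and find integers $\lambda_i$ with greatest common divisor $1$ such
that $\sum_i\lambda_i=0$ and $\sum_i\lambda_iy_i=0$. If some $\lambda_i$ is coprime
to $q$, then $y_i$ is in the hull in $G$ of the other $k+1$ points. Otherwise every
$\lambda_i$ shares a prime with $q$, while some $\lambda_i$ is not divisible by all
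primes of $q$. For that $i$, the number $\gcd(q,\lambda_i^{\lceil\log q\rceil})$ and
its cofactor form a split. We find it by trying all $i$, and stop.

If we do not stop, the hull of every nonempty subset of $S$ is the hull of at most
$k+1$ of its points. So $F_S=\sum_jc_j\one_{\hull{S\cap B_j}}$ is a combination of
$\Phi(S)$, and we can take $W=N$. Let $\pi(S)$ be the sum of
$1+\log|\hull{S\cap B_j}|$ over the $j$ with $S\cap B_j\neq\emptyset$. This is at
most $N(1+k\log q)$. If $F_S(x)\ne F(x)$, then $x\in B_j\setminus\hull{S\cap B_j}$
for some $j$. Adding $x$ makes that hull nonempty or at least doubles it.\qed
\end{proof}

To make use of the splits, we read the residues modulo the known factors one at a
time, as a multiplicity automaton would \cite{BBBKV00}. Multiplying approximate
transition matrices could amplify the errors exponentially. We avoid this by
finding all intermediate states in one linear program. Related ways of controlling
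errors are used in learning low-rank language models \cite{LM25,GLS25}.

\begin{proposition}\label{prop:quotient}
Coset sums have an efficient $\varepsilon$-predictor.
\end{proposition}

\begin{proof}
We maintain a factorization $q=q_1\cdots q_r$ into pairwise coprime factors,
starting with $r=1$. Whenever a split of some $q_i$ is found, we refine the
factorization and restart. This happens at most $\log q$ times, so it suffices to
analyze one run.

Write $G=G_1\times\dots\times G_r$ with $G_i=(\Z/q_i\Z)^k$. These groups have
coprime orders, so each $B_j$ is a product of cosets $B_{ji}\subseteq G_i$. For
$x=(x_1,\dots,x_r)\in G$ and $0\le i\le r$, define two vectors in $[-1,1]^N$:
\[
 \alpha_i(x)=\Bigl(c_j\prod_{t\le i}\one_{B_{jt}}(x_t)\Bigr)_j,\qquad
 \beta_i(x)=\Bigl(\prod_{t>i}\one_{B_{jt}}(x_t)\Bigr)_j .
\]
They are used only in the analysis. We have
$F(x_{\le i}\,y_{>i})=\alpha_i(x)\cdot\beta_i(y)$. Choose an integer $M\ge N$, of
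polynomial magnitude, such that
\begin{equation}\label{eq:M1}
 M>1+2rN\log(1+M/\tau^2),\qquad\text{where }\tau=\varepsilon/(13rM^2).
\end{equation}

\emph{The algorithm.} We keep a list $w^1,\dots,w^m\in G$, initially empty. For
$1\le i\le r$ and $1\le a,b\le m$, we keep
\begin{itemize}
\item an estimate $v_{iab}$ of $F(w^a_{\le i}\,w^b_{>i})$ with tolerance $\tau$;
\item a $\tau$-predictor $h_{iab}$, from Lemma~\ref{lem:local}, for the coset sum
$y\mapsto F(w^a_{<i}\,y\,w^b_{>i})$ on $G_i$.
\end{itemize}
To predict at $x$, we set $\lambda_0=(1,0,\dots,0)$ and look for
$\lambda_1,\dots,\lambda_r\in[-1,1]^m$ with
\begin{equation}\label{eq:lp}
 \Bigl|\sum_a\lambda_{i-1,a}\,h_{iab}(x_i)-\sum_a\lambda_{i,a}\,v_{iab}\Bigr|
 \le6M\tau\qquad\text{for all }i,b .
\end{equation}
This is a linear program. We output $\sum_a\lambda_{r,a}v_{ra1}$, or $0$ if $m=0$
or there is no solution. On a mistake $x$, we check each $h_{iab}$ at $x_i$. If all
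checks pass, we append $x$ to the list. It remains to prove that the list never
reaches length $M$, since every other mistake is handed to one of at most $rM^2$
efficient predictors.

\emph{Appended points are new in some direction.} For $\lambda\in\R^m$, write
$\alpha_i[\lambda]=\sum_a\lambda_a\alpha_i(w^a)$, and likewise $\beta_i[\lambda]$.
Call $x$ \emph{familiar} if, for every $1\le i\le r$, there are
$\lambda_i,\nu_i\in[-1,1]^m$ with
\[
 |\alpha_i(x)-\alpha_i[\lambda_i]|\le\tau\qquad\text{and}\qquad
 |\beta_i(x)-\beta_i[\nu_i]|\le\tau .
\]
Suppose that $1\le m\le M$, that $x$ is familiar and that all checks pass. We show
that $x$ is not a mistake.

Let $E_i$ be the diagonal matrix with entries $\one_{B_{ji}}(x_i)$. Then
$\alpha_i(x)=E_i\alpha_{i-1}(x)$ and $\beta_{i-1}(x)=E_i\beta_i(x)$. Also
$\alpha_0[\lambda_0]=\alpha_0(x)$. Given any
$\lambda_1,\dots,\lambda_r\in[-1,1]^m$, put
$e_i=E_i\alpha_{i-1}[\lambda_{i-1}]-\alpha_i[\lambda_i]$. The expression inside the
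absolute value in \eqref{eq:lp} is within $4M\tau$ of $e_i\cdot\beta_i(w^b)$.

For the $\lambda_i$ that witness familiarity we have $|e_i|\le2\tau$, and hence
$|e_i\cdot\beta_i(w^b)|\le2M\tau$. So \eqref{eq:lp} has a solution. Now take the
solution that the algorithm finds. It satisfies
$|e_i\cdot\beta_i(w^b)|\le10M\tau$ for all $b$, and $|e_i|\le2m\sqrt N\le2M^2$.
Approximating $\beta_i(x)$ by $\beta_i[\nu_i]$ gives
$|e_i\cdot\beta_i(x)|\le12M^2\tau$. These quantities telescope:
\[
 \sum_{i=1}^r e_i\cdot\beta_i(x)
 =\alpha_0[\lambda_0]\cdot\beta_0(x)-\alpha_r[\lambda_r]\cdot\beta_r(x)
 =F(x)-\sum_a\lambda_{r,a}F(w^a).
\]
So the prediction is within $12rM^2\tau+M\tau\le\varepsilon$ of $F(x)$.

\emph{There are few such points.} Suppose that the list reaches length $M$. Every
point after the first violated one of the $2r$ conditions of familiarity when it
was appended. Fix one condition, and let $z_1,\dots,z_t\in[-1,1]^N$ be the
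corresponding vectors of the points that violated it. Each $z_a$ is at distance
more than $\tau$ from every combination of $z_1,\dots,z_{a-1}$ with coefficients in
$[-1,1]$. Extend $z_a$ by $t$ new coordinates, equal to $\tau$ in position $a$ and
to $0$ elsewhere. The squared distance of the extended vector from the span of the
earlier ones is
\[
 \tau^2+\min_\lambda\Bigl(\tau^2|\lambda|^2
      +\bigl|z_a-\textstyle\sum_{b<a}\lambda_bz_b\bigr|^2\Bigr)\ge2\tau^2 .
\]
The product of these squared distances is $\det(\tau^2I+Z^\top Z)$, where $Z$ has
columns $z_a$. By the inequality of arithmetic and geometric means,
\[
 2^t\le\det(I+Z^\top Z/\tau^2)=\det(I+ZZ^\top/\tau^2)\le(1+t/\tau^2)^N .
\]
Summing the resulting bounds on $t$ over the $2r$ conditions contradicts
\eqref{eq:M1}.\qed
\end{proof}

\subsection{Diagonal prediction algorithm}\label{ssec:diagonal}

We return to the safe set $J$. For an affinely independent set $O\subseteq J$,
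possibly empty, define
\[
 F_O(x)=\delta(\hull{O\cup\{x\}}),\qquad x\in J .
\]
The function we want to learn is $F_\emptyset$, which is $f$ restricted to $J$.
The matrix of Lemma~\ref{lem:lowrank} has diagonal entries $F_O(y_a)$, and its
entry in position $(a,b)$ is $F_{O\cup\{y_a\}}(y_b)$.
Algorithm~\ref{alg:diagonal} uses this to reduce $F_O$ to functions with one more
base point.

\begin{algorithm}[t]
\begin{algorithmic}
\State \textbf{State:} points $y_1,\dots,y_m$, a symmetric $m\times m$ matrix
$\tilde K$, and a $\tau$-predictor $h_a$ for each $F_{O\cup\{y_a\}}$; initially
$m=0$
\Function{Predict}{$x$}
  \State $u\gets(h_1(x),\dots,h_m(x))^\top$
  \State \Return $u^\top\tilde K(\tilde K^2+I)^{-1}u$
\EndFunction
\Function{Refine}{$x$}
  \State $u\gets(h_1(x),\dots,h_m(x))^\top$
  \State check $h_1,\dots,h_m$ at $x$
  \If{all checks pass}
    \State $z\gets$ an estimate of $F_O(x)$ with tolerance $\tau$
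    \State $\tilde K\gets\left(\begin{smallmatrix}\tilde K&u\\u^\top&z\end{smallmatrix}\right)$;
           \quad $m\gets m+1$;\quad $y_m\gets x$
    \State start a $\tau$-predictor $h_m$ for $F_{O\cup\{x\}}$
  \EndIf
\EndFunction
\end{algorithmic}
\caption{Predicting $F_O$ at points outside $\aff(O)$}
\label{alg:diagonal}
\end{algorithm}

\begin{proposition}\label{prop:diagonal}
Given $O$ and a density oracle for $J$, the function $F_O$ has an efficient
$\varepsilon$-predictor. The predictor does not need to know $J$.
\end{proposition}

\begin{proof}
We use downward induction on $|O|\le d+1$. There are only $d+2$ levels, so a
polynomial loss at each level is harmless. The density oracle answers all value
queries to the functions $F_O$. The hypothesis first tests whether $x\in\aff(O)$,
and the two cases are learned separately. If $|O|=d+1$, only the first case
occurs.

\emph{Case 1: $x\in\aff(O)$.} Let $O=\{o_0,\dots,o_k\}$, and let $L$ be generated by
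the vectors $o_i-o_0$. Let $L_0\cong\Z^k$ be the group of all integer points in the
real span of $L$. The index $q(O)=[L_0:L]$ is at most $2^{O(N)}$. We compute it, a
basis of $L_0$, and an integer linear map that gives coordinates in this basis.

For $v\in L_0$, put $F(v)=\delta(o_0+v+L)$. The summand $\delta_j(o_0+v+L)$ equals
$1/[L:L\cap\Lambda_j]$ if $o_0+v\in A_j+L$, and $0$ otherwise. Since
$q(O)L_0\subseteq L$, the function $F$ is a coset sum on $L_0/q(O)L_0$. The density
oracle gives its values at all elements of this group. Let $h$ be an
$(\varepsilon/6)$-predictor for $F$ from Proposition~\ref{prop:quotient}.

The hull of $O\cup\{x\}$ is the union of the cosets $o_0+t(x-o_0)+L$ with $t\in\Z$.
Their images in $\Z^d/\Lambda_j$ have equal size, repeat periodically in $t$, and
are pairwise disjoint within a least period. So $\delta_j$ of the hull is the mean
of $\delta_j$ of these cosets over one period. At most one of these values is
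nonzero, and it is at most $1$. With $T=\lceil2N/\varepsilon\rceil$, we obtain
\[
 \Bigl|F_O(x)-\frac1T\sum_{t=0}^{T-1}F\bigl(t(x-o_0)\bigr)\Bigr|
 \le\frac NT\le\frac\varepsilon2 .
\]
We predict the same average with $h$ in place of $F$. On a mistake, we check $h$
at these $T$ points until a check fails. One must fail, since otherwise the error
is at most $\varepsilon$. So this case produces polynomially many mistakes.

\emph{Case 2: $x\notin\aff(O)$.} We use Algorithm~\ref{alg:diagonal}. Each set
$O\cup\{y_a\}$ is affinely independent, so the predictors $h_a$ exist by induction.
Let $\Delta=\lceil(64N/\varepsilon^2)^2\rceil$ and $\rho=2N\Delta^{d+1}$. Choose an
integer $M$, of polynomial magnitude, such that
\begin{equation}\label{eq:M2}
 M\varepsilon^2/16>\rho\ln\bigl(1+M^2(N+1)^2\bigr),
\end{equation}
and let $\tau=\varepsilon^2/(96M)$. Every mistake is either handed to some $h_a$ or
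increases $m$. So it suffices to show that $m$ never reaches $M$. We do this by
bounding $\det(\tilde K^2+I)=|\det(\tilde K+\im I)|^2$ in two ways.

When $x$ is appended, $\det(\tilde K+\im I)$ is multiplied by the Schur complement
\[
 z+\im-u^\top(\tilde K+\im I)^{-1}u
 =\bigl(z-u^\top\tilde K(\tilde K^2+I)^{-1}u\bigr)
  +\im\bigl(1+u^\top(\tilde K^2+I)^{-1}u\bigr).
\]
The imaginary part is at least $1$. The real part is $z$ minus the prediction, so
its absolute value is at least $\varepsilon-\tau\ge\varepsilon/2$. If $m$ reaches
$M$, we therefore have
\[
 \ln\det(\tilde K^2+I)\ge M\ln(1+\varepsilon^2/4)\ge M\varepsilon^2/8 .
\]

On the other hand, a point is appended only when all checks pass. So every entry of
$\tilde K$ is within $3\tau$ of the corresponding entry of the matrix $K$ of
Lemma~\ref{lem:lowrank}. Hence $\tilde K=K_0+K_2$, where $K_0$ has rank at most
$\rho$ and
\[
 \|K_2\|_*\le2NM/\sqrt\Delta+3\tau M^2\le M\varepsilon^2/16 .
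\]
Let $s_1\ge s_2\ge\cdots$ be the singular values of $\tilde K$. They are all at most
$M(N+1)$. By Weyl's inequality, $s_{\rho+t}$ is at most the $t$-th singular value of
$K_2$. Since $\ln(1+s^2)\le s$ for $s\ge0$,
\[
 \ln\det(\tilde K^2+I)=\sum_t\ln(1+s_t^2)
 \le\rho\ln\bigl(1+M^2(N+1)^2\bigr)+M\varepsilon^2/16 .
\]
The two bounds together contradict \eqref{eq:M2}.\qed
\end{proof}

\subsection{Safe sets and complexity}\label{ssec:safe}

We now show that the domain splits into few safe sets of simple shape, and that the
learner can do without knowing them.

\begin{lemma}\label{lem:blocks}
The domain $\Omega_\ell$ can be partitioned into $(NH)^{O(1)}$ sets that are
$H$-safe, each of which is the intersection of $\Omega_\ell$ with $2d+2$
halfspaces.
\end{lemma}

\begin{proof}
The hyperplanes of the inequalities in \eqref{eq:rep} cut the real cube
$[-2^\ell,2^\ell]^d$ into a polytopal complex. It has $N^{O(1)}$ vertices, each of
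$O(N)$ bits. Triangulate it without new vertices. The relative interiors of the
$N^{O(1)}$ simplices, of all dimensions, partition the cube. Each of them is either
contained in $P_j$ or disjoint from it.

Consider the integer points in the relative interior of a $k$-dimensional simplex.
Their barycentric coordinates are positive rationals of $O(N)$ bits, so they lie
between $2^{-O(N)}$ and $1$. Let $\theta=1/(2(d+1)H)$. We group the points
according to which interval $\bigl((1+\theta)^{-t-1},(1+\theta)^{-t}\bigr]$
contains each barycentric coordinate. This gives $O(NH)^{k+1}$ groups. Each is cut
out by $2(k+1)$ inequalities for the coordinates and $2(d-k)$ for the affine span.

Let $x_0,\dots,x_{d+1}$ be in one group, and let $b$ be a barycentric coordinate.
Then $b(x_i)-b(x_0)\ge-\theta b(x_0)$. So at any point of the form
\eqref{eq:window}, the value of $b$ is at least $(1-(d+1)H\theta)\,b(x_0)>0$. All
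these points lie in the relative interior of the simplex, and the group is
$H$-safe.\qed
\end{proof}

We use the following theorem of Maass and Tur\'an \cite{MT94}. Halfspaces over
$\Omega_\ell$ can be learned from equivalence queries alone by a deterministic
algorithm whose hypotheses are halfspaces and whose total time is polynomial in $d$
and $\ell$. As in the composition theorem of Ben-David, Bshouty and Kushilevitz
\cite{BBK97}, we run this algorithm on all possible labelings of the
counterexamples.

\begin{theorem}[M+EQ]\label{thm:main}
For every fixed $d$, there is a deterministic algorithm that, given $\ell$, learns
any semilinear set $X\subseteq\Z^d$ on $\Omega_\ell$ from membership queries and
equivalence queries over $\Omega_\ell$, in time polynomial in $\size(X)$ and $\ell$.
\end{theorem}

\begin{proof}
Let $\mathcal A$ be the predictor of Proposition~\ref{prop:diagonal} with
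$O=\emptyset$ and $\varepsilon=1/3$. We threshold its output at $1/2$, so that any
wrong label is a mistake. Its tolerances are inverse polynomial in $N$, and they do
not depend on $H$. We choose a polynomial $H$ large enough for
Lemma~\ref{lem:oracle} to meet them, and answer density queries as in that lemma.
Then $\mathcal A$ takes polynomial total time whenever all its mistakes come from
one $H$-safe set.

We apply Lemma~\ref{lem:select} to $f$. To \emph{run} a learner on a labeled
sequence means to go through the sequence in order, handing over each point on which
the current hypothesis is wrong. A sequence $S$ has $O(1+|S|^d)$ labelings by
halfspaces, and they can be listed by linear programming. For each $(2d+2)$-tuple of
such labelings, we do the following.
\begin{enumerate}
\item Run the halfspace learner on each labeling in the tuple.
\item Run $\mathcal A$, with labels given by $f$, on the points of $S$ that are
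positive in all these labelings. Discard the tuple if $\mathcal A$ exceeds its time
bound.
\item Put the conjunction of the $2d+3$ resulting hypotheses in $\Phi(S)$.
\end{enumerate}

Let $J$ be a part of the partition in Lemma~\ref{lem:blocks}. Its $2d+2$ halfspaces
define one of these tuples, which is never discarded. Let $\phi_{J,S}$ be the
resulting member of $\Phi(S)$, and let $F_S=\sum_J\phi_{J,S}$. Let $\pi(S)$ be the
total number of mistakes made by the learners of these tuples, summed over all parts
$J$. Both the number of parts and $\pi(S)$ are bounded by polynomials in $N$.

The learners are deterministic, so their runs on $SS'$ extend their runs on $S$. If
$\pi(SS')=\pi(S)$, none of them makes a mistake on $S'$. For $x\in S'$ it follows
that $\phi_{J,S}(x)=f(x)$ if $x\in J$, and $\phi_{J,S}(x)=0$ otherwise. Hence
$F_S(x)=f(x)$. This is the condition of Lemma~\ref{lem:select}, so $f$ has an
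efficient $1/3$-predictor on $\Omega_\ell$. We submit its hypotheses, thresholded at
$1/2$, as equivalence queries.

Finally, $N$ need not be known. We try $N=\ell+1,\,2(\ell+1),\,4(\ell+1),\dots$, and
move to the next value when the time bound for the current one is exceeded.\qed
\end{proof}

Equivalence queries can be simulated by random examples \cite{Ang88}. This gives the
following counterpart to the hardness result of \cite{Abe95}.

\begin{corollary}
In every fixed dimension, unambiguous semilinear sets in binary notation are
PAC-learnable with membership queries. The time is polynomial in the size of the
target, the length of the examples, and the inverses of the error and of the failure
probability.
\end{corollary}

\section{Extensions}\label{sec:ext}

\subsection{The infinite domain}

To learn $X$ on all of $\Z^d$, we replace a long point by a short one that should
have the same label. The construction follows the rounding method of Frank and
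Tardos \cite{FT87}.

\begin{lemma}\label{lem:shorten}
Let $E,Q\ge1$ be integers and $R=8dQ$. From $x\in\Z^d$ one can compute in polynomial
time a point $\bar x\in x+E\Z^d$ with $\|\bar x\|\le\min(\|x\|,R^{d+1}E)$, such that
every affine form with integer coefficients in $[-Q,Q]$ has the same sign (negative,
zero or positive) at $x$ and at $\bar x$.
\end{lemma}

\begin{proof}
Suppose that $\|x\|>R^{d+1}E$. By Dirichlet's theorem, there are an integer
$1\le t\le R^d$ and $v\in\Z^d$ with $\bigl\|\,tx/\|x\|-v\,\bigr\|\le1/R$. We find
them by integer programming in fixed dimension \cite{Len83}. Then $\|v\|=t$, and
$x=\lambda v+z$ with $\lambda=\|x\|/t>RE$ and $\|z\|\le\lambda/R$. Let
\[
 x'=x-E\lfloor\lambda/(2E)\rfloor v=\lambda'v+z,\qquad
 \lambda/2\le\lambda'\le\lambda/2+\lambda/R .
\]
Consider a form $c\cdot y+c_0$ as in the statement. If $c\cdot v=0$, it has the same
value at $x$ and $x'$. Otherwise $|c\cdot v|\ge1$, while
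$|c\cdot z+c_0|\le dQ\lambda/R+Q<\lambda/2$. So the form has the sign of $c\cdot v$
at both points. Moreover $\|x'\|\le(1/2+2/R)\|x\|\le\frac34\|x\|$. We repeat this
step until the point is short enough.\qed
\end{proof}

In the next theorem, a hypothesis is a circuit over atoms composed with the map
$x\mapsto\bar x$.

\begin{theorem}[M+EQ over $\Z^d$]\label{thm:infinite}
For every fixed $d$, there is a deterministic algorithm that exactly learns any
semilinear set $X\subseteq\Z^d$ from membership queries and equivalence queries over
$\Z^d$. It terminates against every teacher. At each moment, the time used is
polynomial in $\size(X)$ and in the length $\ell$ of the longest counterexample
received so far.
\end{theorem}

\begin{proof}
We work in rounds $1,2,\dots$ and keep a finite set $S\subseteq\Z^d$, initially
empty. In round $t$, we choose $Q\ge2^t$ such that the affine span of every nonempty
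subset of $S$ is defined by integer equations with coefficients in $[-Q,Q]$. Let $E$
be the product of the indices $q(O)$, as in the proof of
Proposition~\ref{prop:diagonal}, over all nonempty affinely independent
$O\subseteq S$. We run the learner of Theorem~\ref{thm:main} on the smallest domain
$\Omega_{\ell'}$ with $2^{\ell'}\ge R^{d+1}E$. For each of its hypotheses $h$, we
submit $x\mapsto h(\bar x)$.

Let $x$ be a counterexample. If $f(\bar x)=f(x)$, we pass $\bar x$ to the learner as
a counterexample to $h$. Otherwise we add $x$ and $\bar x$ to $S$ and start the next
round.

Suppose that a round $t\ge\size(X)$ ends in this way. Then $x$ and $\bar x$ lie in
the same polyhedra $P_j$, so some $A_j$ contains exactly one of them, say $y$. Let
$O$ be a maximal affinely independent subset of $S\cap A_j$ before the addition. We
claim that $y\notin\aff(O)$. Otherwise both $x$ and $\bar x$ are in $\aff(O)$, by the
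choice of $Q$. With $L$ and $L_0$ defined from $O$ as before, this gives
\[
 x-\bar x\in E\Z^d\cap L_0=EL_0\subseteq L\subseteq\Lambda_j ,
\]
which contradicts the choice of $j$. So the dimension of $\aff(S\cap A_j)$ increases.
This can happen at most $d+1$ times for each $j$.

There are therefore $O(\size(X)+1)$ rounds, and each of them is finite. The points of
$S$ have $O(\ell)$ bits, so $\log Q$ and $\log E$ are polynomial in $\size(X)$ and
$\ell$. The time bound follows from Theorem~\ref{thm:main}.\qed
\end{proof}

Measuring time against the longest counterexample is the usual convention for
infinite domains \cite{Ang87,GHL26}. We do not claim that the teacher can always keep
$\ell$ small. If $X$ is given by a quantifier-free formula, however, we can take for
$E$ the product of its moduli and for $Q$ a bound on its coefficients. Then one round
suffices, and the number of queries does not depend on $\ell$.

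\subsection{Limits of further extensions}

The following simple reductions explain the three assumptions of
Theorem~\ref{thm:main}. The first is essentially due to Abe \cite{Abe95}. In all
three, hypotheses may be arbitrary circuits.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item If arbitrary unions of residue classes of $\Z$ are learnable in polynomial time
from membership and equivalence queries, then so are DNF formulas.
\item If disjoint unions of residue classes of $\Z$ are learnable in polynomial time
from equivalence queries alone, then so are decision trees.
\item If the time in Theorem~\ref{thm:main} can be made polynomial in $d$, then DNF
formulas are learnable in polynomial time from membership and equivalence queries.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p_1,\dots,p_k$ be the first $k$ primes. Encode an assignment $b\in\{0,1\}^k$ by
the least $x(b)\ge0$ with $x(b)\equiv b_i\pmod{p_i}$ for all $i$. A conjunction of
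literals then corresponds to a residue class of polynomial size. A hypothesis $h$ is
translated to $b\mapsto h(x(b))$, and a counterexample $b$ to $x(b)$.

For (1), take the classes of the conjunctions in the formula, together with all
classes $c\bmod p_i$ with $2\le c<p_i$. A membership query is answered positively if
some residue is outside $\{0,1\}$, and by the formula otherwise. For (2), the
accepting paths of a decision tree give pairwise disjoint classes. For (3), note that
on $\{0,1\}^d$ both the truth and the falsity of a conjunction of literals are linear
inequalities. So the satisfying assignments of a DNF formula are the disjoint union
of the terms ``conjunction $j$ is the first one that is true''.\qed
\end{proof}

\section{Application to monadic decomposition}\label{sec:monadic}

An atom is \emph{monadic} if it mentions only one variable. A \emph{monadic
decomposition} of a formula is an equivalent boolean combination of one-variable
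predicates \cite{VBNB17,HLRW20}. A conjunction of monadic atoms is a product of $d$
arithmetic progressions, that is, a hypercube with modulo constraints. For such terms
the dimension need not be fixed. We combine the case $d=1$ of our result with the
standard learning algorithm for multiplicity automata \cite{BBBKV00}. Related
reductions appear for hypercubes without modulo constraints in \cite{BK98}, and for
symbolic automata in \cite{AD18}.

\begin{theorem}[Monadic terms]\label{thm:monadic}
Let $X\subseteq\Z^d$ have a signed representation of length $s$ in which all atoms
are monadic, for example as a disjoint union of hypercubes with modulo constraints.
Then $X$ can be learned on $\Omega_\ell$ from membership and equivalence queries in
deterministic time polynomial in $d$, $s$ and $\ell$. The hypotheses are circuits
over monadic atoms.
\end{theorem}

\begin{proof}
For $0<i<d$, we keep sets $U_i\subseteq\Z^i$ and $V_i\subseteq\Z^{d-i}$, initially
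empty, such that the matrix $T_i=(f(u,v))_{u\in U_i,v\in V_i}$ is invertible. Each
term contributes a matrix of rank at most one to $T_i$, so $|U_i|=|V_i|\le s$. Let
$U_0$ and $V_d$ contain only the empty tuple.

For $1\le i\le d$, let $G_i(t)=(f(u,t,v))_{u\in U_{i-1},v\in V_i}$. Each entry is the
indicator of a subset of $\Z$ of size at most $s$. We run one copy of the learner of
Theorem~\ref{thm:main} for each entry, and write $\tilde G_i(t)$ for the matrix of
their hypotheses. Our hypothesis accepts $x$ if and only if
\[
 \tilde G_1(x_1)\,T_1^{-1}\,\tilde G_2(x_2)\cdots T_{d-1}^{-1}\,\tilde G_d(x_d)=1 .
\]

Let $x$ be a counterexample. If some entry of some $\tilde G_i(x_i)$ is wrong, we pass
$x_i$ to its learner. Otherwise consider the row vectors
$r_i=(f(x_{\le i},v))_{v\in V_i}$. We have $r_1=G_1(x_1)$ and $r_d=f(x)$, and the
product above differs from $f(x)$. So for some $0<i<d$, the vectors $r_{i+1}$ and
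$r_iT_i^{-1}G_{i+1}(x_{i+1})$ differ, say at $v\in V_{i+1}$. We add $x_{\le i}$ to
$U_i$ and $(x_{i+1},v)$ to $V_i$. The difference is the Schur complement of $T_i$ in
the enlarged matrix, which is therefore invertible. There are at most $ds$
enlargements and at most $ds^2$ one-dimensional learners.\qed
\end{proof}

Using Theorem~\ref{thm:infinite} for the entries gives the same result over $\Z^d$,
with $\ell$ the length of the longest counterexample. The hypotheses are then circuits
over one-variable predicates.

Suppose that $X$ is given by a quantifier-free formula. As in \cite{MSL21}, a
membership query is an evaluation of the formula, and an equivalence query over
$\Omega_\ell$ is one call to an SMT solver. Theorem~\ref{thm:monadic} then computes a
monadic decomposition on $\Omega_\ell$, in the form of a circuit. Its size and the
number of solver calls are polynomial in $d$, in $\ell$ and in the size of the
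smallest disjoint DNF of $X$ over monadic inequalities and congruences.

\section{Conclusion and future work}\label{sec:concl}

We have shown that, in fixed dimension, semilinear sets can be learned from a
minimally adequate teacher in time polynomial in their unambiguous binary size. The
polynomials are large, and we have not implemented the algorithm.

Three questions remain. First, can the hypotheses be semilinear representations, or at
least signed representations, of polynomial size? Second, can the degree of the
polynomial be made independent of $d$? Third, does the result extend to projections of
the integer points of polytopes of fixed dimension, such as numerical semigroups with
a bounded number of generators? That would allow a bounded number of existential
quantifiers in the description of the target.

\end{document}
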